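# Asymptotics for conformal inference without data splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazin (2024) proved that the false coverage proportion (FCP) of split conformal prediction, as a process in the level, has a Brownian bridge limit at rate $\sqrt\tau$, where $\tau=nm/(n+m)$ for $n$ calibration points and $m$ test points. We extend this theorem to full conformal prediction, where the score is learned from the calibration data themselves. Suppose that resampling one observation moves a conformal $p$-value by more than $\varepsilon$ with probability at most $\gamma$. We show that the same limit holds if $\varepsilon\sqrt\tau\log\tau\to0$ and $\gamma=O(\tau^{-1-\delta})$ for some $\delta>0$, with no smoothness or dimension assumption. The condition on $\varepsilon$ is optimal, logarithm included, and so is the exponent $1$ in the condition on $\gamma$. For stability in $L^q$, the critical exponent is $1/2+1/q$.

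**Keywords:** algorithmic stability; false coverage proportion; full conformal prediction; functional central limit theorem.

## 1. Introduction

### 1.1. Background

Conformal prediction turns a learning algorithm into prediction sets with guaranteed marginal coverage (Vovk, Gammerman and Shafer, 2005). The split method reserves part of the data for training and the rest for calibration. The full method uses every observation for both. Its realised error rate is harder to control, and for a general algorithm it need not even be close to the nominal level (Bian and Barber, 2023).

### 1.2. Aim and contributions

Let $\mathrm{FCP}(\alpha)$ be the fraction of $m$ test points missed by the level-$\alpha$ sets built from $n$ observations. Put $\tau=nm/(n+m)$ and $I(\alpha)=\alpha$. For the split method, the main result of Gazin (2024, Theorem 3.1) is
$$\sqrt\tau\,(\mathrm{FCP}-I)\xrightarrow[\tau\to\infty]{\mathcal L}\mathbb U\quad\text{on }D[0,1],\tag{1}$$
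where $\mathbb U$ is a standard Brownian bridge. Kolmogorov quantiles therefore bound the FCP at all levels simultaneously.

We determine how strongly the score may depend on the calibration data before (1) breaks down. Dependence is measured by the pair $(\varepsilon,\gamma)$ of the abstract. The split method has $\varepsilon=1/(n+1)$ and $\gamma=0$.

1. We prove (1) for every conformal predictor with $\varepsilon=o(1/(\sqrt\tau\log\tau))$ and $\gamma=O(\tau^{-1-\delta})$, whatever the ratio $n/m$ (Theorem 3.1).
2. For every $c>0$, we show that (1) can fail with $\varepsilon=c/(\sqrt\tau\log\tau)$ and negligible $\gamma$. It can also fail with $\varepsilon=1/(n+1)$ and $\gamma=c/\tau$ (Theorem 3.2).
3. We deduce the critical exponent for stability in $L^q$ (Corollary 3.3).
4. We give a sufficient condition on the scores (Corollary 3.4). It covers regularised kernel methods and Gaussian least squares in dimension $o(n/\log^6n)$.

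Section 4 derives the theorems from two estimates, which are proved in the appendices.

### 1.3. Relation to previous work

When the calibration and test scores form one exchangeable vector, the law of the FCP depends only on $(n,m)$ (Marques F., 2025; Gazin, Blanchard and Roquain, 2024). Song, Jin and Candès (2026) use this to build finite-sample envelopes. Limit theory has also been developed for covariate shift with estimated weights (Pournaderi, 2026) and for time series (Zhai, Cheng and Wu, 2026). In the full method, each test point produces different calibration scores, and the universal law is lost.

For methods without splitting, Liang and Barber (2025), Amann, Leeb and Steinberger (2023) and Pournaderi and Xiang (2024) control training-conditional coverage under stability. The last of these bounds has order $n^{-1/2}$ for finite-dimensional models with uniform stability $O(1/n)$. We know of no earlier limit theorem for the FCP process of the full method.

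Our first estimate uses the second-moment argument familiar from stability theory and cross-validation (Feldman and Vondrák, 2018; Bayle et al., 2020). The main difficulty is tightness. The closest tool is the moment inequality of Bousquet, Klochkov and Zhivotovskiy (2020), in the sharp form due to Nguyen-Cung and Nguyen (2026). It requires $\gamma=0$, and applied to smoothed indicators it gives an error of order $\sqrt\varepsilon$.

We borrow the two-copy symmetrisation of the latter paper. We then use a Stein-type argument (compare Chatterjee, 2007), iterated about $\log\tau$ times and stopped at the first unstable event. Its signed cycles are modelled on the determinant in Ramer's (1974) Gaussian change of variables, and they cancel as in combinatorial matrix algebra (Zeilberger, 1985). Our counterexamples adapt the rare features of Dewasurendra (2026) and the modular sums of Bian and Barber (2023).

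## 2. Preliminaries

### 2.1. Prediction setting

Let $Z,Z_0,Z_1,\dots,Z_{n+m}$ be i.i.d. with law $P$, where $Z_i=(X_i,Y_i)$. The observed sample is $D=(Z_1,\dots,Z_n)$, the test points are $Z_{n+1},\dots,Z_{n+m}$, and $Z,Z_0$ are auxiliary. Put $N=n+1$.

A score is a measurable real function $S(z;D)$, symmetric in the entries of $D$. Let $D^{k,z}$ be $D$ with $Z_k$ replaced by $z$. The conformal $p$-value is
$$p(z;D)=\frac1N\Big(1+\sum_{k=1}^n\mathbf 1\{S(Z_k;D^{k,z})\ge S(z;D)\}\Big).$$
The prediction set at $x$ is $\{y:p((x,y);D)>\alpha\}$, so that
$$\mathrm{FCP}(\alpha)=\frac1m\sum_{i=1}^m\mathbf 1\{p(Z_{n+i};D)\le\alpha\}.$$
The split method is the case where $S$ ignores $D$.

For $0\le j\le n$, let $Z_{-j}$ be $(Z_0,\dots,Z_n)$ with $Z_j$ removed, and put $p_j=p(Z_j;Z_{-j})$.

**Assumption 1.** The scores $S(Z_j;Z_{-j})$, $0\le j\le n$, are almost surely distinct.

We use this only through its consequence that
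$$(p_0,\dots,p_n)\text{ is a uniformly random permutation of }(1/N,2/N,\dots,1).\tag{2}$$
Ties are therefore allowed if they are broken by independent uniform marks attached to the observations.

### 2.2. Stability

Let $D'$ be $D$ with $Z_1$ replaced by an independent copy. We call the predictor **$(\varepsilon,\gamma)$-stable** if
$$\mathbb P\big(|p(Z;D)-p(Z;D')|>\varepsilon\big)\le\gamma.$$
This is an analogue for $p$-values of the out-of-sample stability of Barber et al. (2021). It is invariant under increasing transformations of the score.

### 2.3. Conventions for process convergence

Limits are taken along any sequence $(n,m)$ with $\tau\to\infty$. The sample space, the law $P$ and the score may change along the sequence. The space $D[0,1]$ carries the Skorohod topology (Billingsley, 1999). We write $C$ for absolute constants, and
$$w(f,h)=\sup_{|s-t|\le h}|f(s)-f(t)|,\qquad f_J=\frac1{|J|}\int_Jf(t)\,dt.$$

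## 3. Asymptotics for full conformal prediction

### 3.1. Main results

**Theorem 3.1.** *Under Assumption 1, let the predictor be $(\varepsilon,\gamma)$-stable. Suppose that one of the following holds:*

- *(A) $\varepsilon\sqrt\tau\log\tau\to0$, and $\gamma=O(\tau^{-1-\delta})$ for some $\delta>0$;*
- *(B) $\tau(\varepsilon^2+\gamma)\log^4\tau\to0$.*

*Then $\sqrt\tau(\mathrm{FCP}-I)$ converges in law on $D[0,1]$ to a standard Brownian bridge. In particular, $\sqrt\tau\|\mathrm{FCP}-I\|_\infty$ converges to the Kolmogorov distribution.*

The proof is in Section 4.3. Since split predictors are $(1/N,0)$-stable, this contains Theorem 3.1 of Gazin (2024). The next result shows that neither threshold in (A) can be relaxed to its critical value.

**Theorem 3.2.** *Fix $c>0$ and any sequence $(n,m)$ with $\tau\to\infty$.*

*(i) There are conformal predictors satisfying Assumption 1 that are $\big(c/(\sqrt\tau\log\tau),\,e^{-\tau^{1/3}}\big)$-stable for large $\tau$, with*
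$$\mathbb P\big(\sqrt\tau\|\mathrm{FCP}-I\|_\infty\ge c/1400\big)\to1.$$

*(ii) There are conformal predictors satisfying Assumption 1 that are $(1/N,\,c/\tau)$-stable for large $\tau$, with*
$$\mathbb P\big(\sqrt\tau\|\mathrm{FCP}-I\|_\infty\ge\sqrt c/6\big)\to1.$$

The proof is in Section 4.4. The Kolmogorov law gives positive mass to every interval $(0,x)$, so (1) fails in both cases, however small $c$ is. For large $c$, the coverage of a given Kolmogorov band tends to zero.

**Remark 3.1.** The finite-dimensional distributions converge as soon as $\tau(\varepsilon^2+\gamma)\to0$ (Section 4.2). This includes the predictors in (i). The logarithm in (A) is thus needed only for uniformity in the level.

**Corollary 3.3.** *Let $2<q<\infty$. Under Assumption 1, the condition*
$$\|p(Z;D)-p(Z;D')\|_{L^q}=O(\tau^{-a})$$
*guarantees (1) if and only if $a>1/2+1/q$.*

The proof is in Section 4.5.

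### 3.2. Applications

Stability of the $p$-values can be checked on the scores, at some loss in the rates.

**Corollary 3.4.** *Under Assumption 1, suppose that the conditional law of $S(Z;D)$ given $D$ has a density bounded by $\Lambda$, and that*
$$\mathbb P\big(|S(Z;D)-S(Z;D')|>\varepsilon_S\big)\le\gamma_S.$$
*If $\Lambda\varepsilon_S\sqrt\tau\log^2\tau\to0$ and $\gamma_S=O(\tau^{-2-\delta})$ for some $\delta>0$, then (1) holds.*

The proof is in Appendix C. In the two examples below, $m\to\infty$ at any speed and $S((x,y);D)=|y-\hat\mu_D(x)|$. A uniformly bounded density of $Y$ given $X$ then gives $\Lambda=O(1)$.

**Example 3.1.** Assume such a density bound. Let $\hat\mu_D$ minimise $n^{-1}\sum_i\rho(Y_i-\mu(X_i))+r_n\|\mu\|^2$ over a reproducing kernel Hilbert space with kernel bounded by $1$, where $\rho$ is convex and $1$-Lipschitz. Strong convexity gives $\|\hat\mu_D-\hat\mu_{D'}\|_\infty\le1/(nr_n)$ (Bousquet and Elisseeff, 2002). Hence (1) holds if $r_n\sqrt n/\log^2n\to\infty$.

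**Example 3.2.** Take least squares in the linear model with $X\sim\mathcal N(0,I_d)$, independent standard Gaussian noise and $d\le n/2$. Let $\Sigma=\sum_{i=2}^nX_iX_i^\top$, and let $e_1$ be the leave-one-out residual of $Z_1$. Deleting $Z_1$ changes the prediction at $X$ by
$$\frac{X^\top\Sigma^{-1}X_1\,e_1}{1+X_1^\top\Sigma^{-1}X_1}.$$
Standard Gaussian tail bounds show that, outside an event of probability $O(n^{-3})$,
$$\|\Sigma^{-1}\|\le C/n,\qquad \|X_1\|^2\le C(d+\log n),\qquad |e_1|\le C\sqrt{\log n},$$
and $|X^\top\Sigma^{-1}X_1|\le C\sqrt{\log n}\,\|\Sigma^{-1}X_1\|$. We may thus take $\varepsilon_S=C\sqrt{d+\log n}\,\log n/n$. Hence (1) holds if $d=o(n/\log^6n)$.

## 4. Proofs

Replacing $\varepsilon$ by $\max(\varepsilon,1/N)$ preserves (A) and (B), so we assume $\varepsilon\ge1/N$. Put $\theta=\sqrt{\tau(\varepsilon^2+\gamma)}$.

### 4.1. FCP decomposition

Let $I_n(t)=\lfloor Nt\rfloor/N$, and define
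$$H_j(t)=\mathbb P\big(p(Z;Z_{-j})\le t\mid Z_{-j}\big),\qquad \bar H=\frac1N\sum_{j=0}^nH_j,\qquad\Gamma=\bar H-I_n.$$
Let $\bar p(z)=\mathbb E\,p(z;D)$. Attach to each observation an independent uniform variable, which the score ignores. The randomised probability integral transform of $\bar p(Z_j)$ is then a uniform variable $U_j$, depending on $Z_j$ only and comonotone with $\bar p(Z_j)$. Put
$$G(t)=\frac1N\sum_{j=0}^n\mathbf 1\{U_j\le t\}-t,\qquad\Delta=\Gamma+G.$$

For $j\ge1$, the samples $Z_{-0}$ and $Z_{-j}$ differ in one entry. Hence $\bar H(t-\varepsilon)-\bar\gamma\le H_0(t)\le\bar H(t+\varepsilon)+\bar\gamma$ for all $t$, where
$$\bar\gamma=\frac1N\sum_j\mathbb P\big(|p(Z;Z_{-0})-p(Z;Z_{-j})|>\varepsilon\mid Z_0,\dots,Z_n\big)$$
has mean at most $\gamma$. Writing $t_\pm$ for $t\pm\varepsilon$ clipped to $[0,1]$, we get
$$|H_0(t)-t+G(t)|\le|\Delta(t_-)|+|\Delta(t_+)|+2\varepsilon+w(G,\varepsilon)+\bar\gamma.\tag{3}$$

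Given $D$, the test $p$-values are i.i.d. with distribution function $H_0$. So $\mathrm{FCP}$ has the law of $F_m\circ H_0$, where $F_m$ is the empirical distribution function of $m$ further independent uniforms. Moreover,
$$\sqrt\tau(F_m\circ H_0-I)=\sqrt{\frac\tau m}\,\big[\sqrt m(F_m-I)\big]\circ H_0-\sqrt{\frac\tau N}\,\sqrt NG+\sqrt\tau(H_0-I+G).\tag{4}$$

It suffices to prove that
$$\sqrt\tau\|\Delta\|_\infty\to0\quad\text{in probability.}\tag{5}$$
Indeed, by Donsker's theorem, $\sqrt m(F_m-I)$ and $\sqrt NG$ converge to independent bridges and are asymptotically equicontinuous. By (3) and (5), the last term of (4) vanishes and $\|H_0-I\|_\infty\to0$ in probability. Along any subsequence with $\tau/m\to s$, we have $\tau/N\to1-s$. The limit of (4) is then $\sqrt s\,\mathbb U_1-\sqrt{1-s}\,\mathbb U_2$, which is a standard bridge for every $s\in[0,1]$.

### 4.2. Two estimates

Both propositions concern an $(\varepsilon,\gamma)$-stable predictor satisfying (2), with $\varepsilon\ge1/N$.

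**Proposition 4.1.** *We have*
$$\tau\int_0^1\mathbb E\Delta(t)^2\,dt\le C(\theta+\theta^2),\qquad\tau\sup_t\mathbb E\Delta(t)^2\le C(\theta^{2/3}+\theta^2).$$

The proof is in Appendix A. The second bound, with (3) and (4), gives Remark 3.1.

**Proposition 4.2.** *Let $L\ge2$ be an integer. Let $\mathcal P$ and $\mathcal P'$ partition $[0,1]$ into intervals of lengths $h$ and $h'$, with $\mathcal P'$ refining $\mathcal P$. If $L\varepsilon\le h'$ and $h\le\beta h'$, then*
$$\mathbb E\max_{\substack{J\in\mathcal P,\ J'\in\mathcal P'\\J'\subset J}}|\Gamma_{J'}-\Gamma_J|\le C\Big(L\varepsilon+\frac h{N\varepsilon}+\beta^3\frac\gamma\varepsilon+\beta^2\frac{2^{-L}}{h'}\Big).$$

This is the main estimate. It is proved in Appendix B.

### 4.3. Proof of Theorem 3.1

Fix $\eta\in(0,1)$ and put $L=\lceil3\log_2\tau\rceil$. Take $\ell=\lceil2/\delta\rceil$ under (A) and $\ell=L$ under (B). Set
$$\beta=2(\sqrt\tau/\eta)^{1/\ell},\qquad\bar\varepsilon=\frac\eta{\sqrt\tau\,L\ell}.$$
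In both cases,
$$\theta L\ell\to0,\qquad\ell^2L\beta^3\tau\gamma\to0.\tag{6}$$
For large $\tau$ we have $\bar\varepsilon\ge\varepsilon$, so the predictor is also $(\bar\varepsilon,\gamma)$-stable.

Choose powers of two
$$h_0\in\Big(\frac{\eta^2}{2L\ell},\frac{\eta^2}{L\ell}\Big],\qquad h_*\in\Big[\frac\eta{\sqrt\tau},\frac{2\eta}{\sqrt\tau}\Big).$$
Let $\mathcal P_0$ and $\mathcal P_*$ be the dyadic partitions with these meshes. One can pass from $\mathcal P_0$ to $\mathcal P_*$ in at most $\ell$ strict dyadic refinements, each dividing the mesh by at most $\beta$.

Apply Proposition 4.2, with $\bar\varepsilon$, to each refinement. The meshes sum to at most $2h_0$. Writing $J^0$ for the cell of $\mathcal P_0$ containing $J$, we obtain
$$\sqrt\tau\,\mathbb E\max_{J\in\mathcal P_*}|\Gamma_J-\Gamma_{J^0}|\le C\Big(\eta+\frac{\ell^2L\beta^3\tau\gamma}\eta+\frac{\ell\beta^2\tau2^{-L}}\eta\Big)=C\eta+o(1).$$

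On the coarse partition, use Proposition 4.1 with the original $\varepsilon$. By Jensen's inequality and (6),
$$\tau\,\mathbb E\max_{J\in\mathcal P_0}\Delta_J^2\le\frac\tau{h_0}\int_0^1\mathbb E\Delta(t)^2\,dt\to0.$$

Finally, $\bar H$ is nondecreasing. Its value at $t$ lies between its averages over the two cells of $\mathcal P_*$ adjacent to the cell of $t$; at the ends, use $0\le\bar H\le1$ instead. For large $\tau$, this gives
$$\|\Delta\|_\infty\le\max_{J\in\mathcal P_*}|\Gamma_J-\Gamma_{J^0}|+\max_{J\in\mathcal P_0}|\Delta_J|+2w(G,h_0)+2h_*+1/N.$$
Since $h_0\to0$, we have $\sqrt N\,w(G,h_0)\to0$ in probability. Hence $\limsup\mathbb P(\sqrt\tau\|\Delta\|_\infty>x)\le C\eta/x$ for every $x>0$. Letting $\eta\to0$ proves (5). ∎

### 4.4. Proof of Theorem 3.2

In both constructions the covariate is trivial, and $z=(u,f)$ with $u$ uniform on $[0,1]$ and independent of $f$. The score is $-K(z;D)$, so a $p$-value is the normalised increasing rank of the *key* $K$. We use the following fact: if an interval $J$ contains a fraction $x$ of the test $p$-values, then
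$$2\|\mathrm{FCP}-I\|_\infty\ge x-|J|.\tag{7}$$

**Part (i).** Put
$$\varepsilon_0=\frac c{17\sqrt\tau\log\tau},\qquad k=\Big\lfloor\tfrac15\log\frac1{\varepsilon_0}\Big\rfloor,\qquad h=k\varepsilon_0.$$
Then $\sqrt\tau\,h\to c/170$. For $1\le s\le\lfloor1/(2h)\rfloor$, let $W_s=[2(s-1)h,(2s-1)h)$ and $W_s'=W_s+h$.

Let $B\sim\mathrm{Bin}(n,1/2)$ and $b=\lfloor n/4\rfloor$. Set
$$\pi_0=\mathbb P(B<b),\qquad\pi_1=\mathbb P(B\le b-k),\qquad A=\lfloor1/(2\pi_0)\rfloor.$$
Let $f=(f_{s,a})$, with $1\le a\le A$, consist of independent fair bits. Let $B_{s,a}(D)$ be the sum of the bit $(s,a)$ over $D$. For $u\in W_s$, define
$$K(z;D)=u+\varepsilon_0\max_{a\le A}\Big[f_{s,a}\min\big\{k,(b-B_{s,a}(D))_+\big\}\Big].$$
For other values of $u$, put $K(z;D)=u$.

*Stability.* Given all the bits, the keys $K(Z_j;Z_{-j})$ are independent with densities at most $2$. In particular there are no ties. Resampling $Z_1$ moves every other key by at most $\varepsilon_0$. So $Np_0$ changes by at most one plus the number of other keys within $2\varepsilon_0$ of the key of $Z_0$.

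That number is stochastically dominated by $\mathrm{Bin}(n,8\varepsilon_0)$. By Chernoff's bound, it exceeds $16n\varepsilon_0$ with probability at most $e^{-n\varepsilon_0}$. The predictor is thus $(17\varepsilon_0,e^{-\tau^{1/3}})$-stable for large $\tau$.

*Existence of an extreme window.* Call $s$ extreme if exactly one index $a$ has $B_{s,a}(D)<b$, and this index has $B_{s,a}(D)\le b-k$.

The ratio $\mathbb P(B=j-1)/\mathbb P(B=j)=j/(n-j+1)$ is at most $1/3$ for $j\le b$, and at least $1/8$ for $j\ge n/8$. Therefore $\pi_0\le\mathbb P(B=b)/2$ and $\pi_1\ge8^{-k}\mathbb P(B=b)$. Each $s$ is extreme, independently of the others, with probability
$$A\pi_1(1-\pi_0)^{A-1}\ge\frac{\pi_1}{8\pi_0}\ge\frac{8^{-k}}4\ge\frac{\sqrt{\varepsilon_0}}4.$$
Since $\sqrt{\varepsilon_0}/h\to\infty$, an extreme $s$ exists with probability tending to one.

*The deviation.* Condition on the bits of $D$ and take the first extreme $s$. A test key falls in $W_s'$ with probability $3h/2$.

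For every test point $z$, the calibration key $K(Z_i;D^{i,z})$ is within $\varepsilon_0$ of $K(Z_i;D)$. So all test points with key in $W'_s$ have their $p$-values in one interval, of length at most
$$N^{-1}\#\{i\le n:\operatorname{dist}(K(Z_i;D),W'_s)\le\varepsilon_0\}.$$
This count is a sum of independent Bernoulli variables. Its mean is at most $nh+bh+4n\varepsilon_0\le nh(5/4+4/k)$.

Since $nh$, $mh$ and $k$ tend to infinity, Chebyshev's inequality and (7) give $\|\mathrm{FCP}-I\|_\infty\ge(1/8-o_P(1))h$. This proves (i), because $8\cdot170<1400$.

**Part (ii).** Let $f$ be a fair sign, $h=\sqrt{c/(8\tau)}$ and $W=[\frac12-h,\frac12+h]$. Put $K(z;D)=u$ for $u\notin W$, and
$$K(z;D)=\tfrac12+|u-\tfrac12|\prod_{i\le n:\,u_i\in W}f_i\qquad\text{for }u\in W.$$
There are almost surely no ties.

Resampling $Z_1$ changes $p(Z;D)$ by at most $1/N$, unless $u\in W$ and at least one of $u_1,u'_1$ lies in $W$. That event has probability at most $8h^2=c/\tau$. On it,
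$$N|p(Z;D)-p(Z;D')|\le1+\#\{2\le i\le n:u_i\in W\}.\tag{8}$$

All test points with $u\in W$ have their keys in the same half of $W$. For each of them, the calibration keys inside $W$ form one of the two vectors $(\frac12\pm f_i|u_i-\frac12|)_i$, and those outside $W$ are the $u_i$. Both vectors put $(1+o_P(1))nh$ keys in each half of $W$.

Thus an interval of length $(1+o_P(1))h$ contains a fraction at least $(2-o_P(1))h$ of the test $p$-values. By (7), $\sqrt\tau\|\mathrm{FCP}-I\|_\infty\ge\sqrt{c/32}-o_P(1)$. ∎

### 4.5. Proof of Corollary 3.3

If $a>1/2+1/q$, take $\varepsilon=\tau^{-1/2}\log^{-2}\tau$. Markov's inequality gives $\gamma=O(\tau^{-q(a-1/2)}\log^{2q}\tau)$, so (A) holds.

Conversely, take the predictor of Theorem 3.2(ii). The count in (8) is independent of the exceptional event and has $L^q$ norm $O(nh)$. Hence
$$\|p(Z;D)-p(Z;D')\|_{L^q}=O(1/N+h^{1+2/q})=O(\tau^{-1/2-1/q}),$$
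while (1) fails. ∎

## 5. Conclusion

The Brownian bridge limit of the FCP does not require data splitting. It persists when one observation can move a $p$-value by $o(1/(\sqrt\tau\log\tau))$, and arbitrarily far with probability $O(\tau^{-1-\delta})$. The first scale is exact, and so is the exponent $1$ in the second. We do not know whether the condition on $\gamma$ in (A) can be weakened to $\tau\gamma\to0$. Condition (B) comes within a factor $\log^4\tau$ of this.

## Appendix A. Proof of Proposition 4.1

Let $\mathbb E_j$ integrate out $Z_j$. By (2),
$$-N\Delta(t)=\sum_{j=0}^ng_j,\qquad g_j=(1-\mathbb E_j)\big(\mathbf 1\{p_j\le t\}-\mathbf 1\{U_j\le t\}\big).$$
By symmetry, $\mathbb E\Delta(t)^2\le N^{-1}\mathbb Eg_0^2+|\mathbb Eg_0g_1|$.

*Diagonal term.* Put $\kappa^2=n(\varepsilon^2+\gamma)$. The Efron–Stein inequality gives $\|p_0-\bar p(Z_0)\|_2\le\kappa/\sqrt2$. By (2), $p_0$ can be coupled within $1/N$ of a uniform variable. Comonotone couplings minimise the $L^2$ distance, so $\|U_0-\bar p(Z_0)\|_2\le\kappa/\sqrt2+1/N$. Hence $\|p_0-U_0\|_2\le3\kappa$.

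Now $\mathbb Eg_0^2\le e(t):=\mathbb P(\mathbf 1\{p_0\le t\}\ne\mathbf 1\{U_0\le t\})$, and
$$\int_0^1e(t)\,dt\le3\kappa,\qquad e(t)\le\inf_{x>0}\Big(2x+\frac{9\kappa^2}{x^2}\Big)\le11\kappa^{2/3}.$$

*Cross term.* Let $Z^\circ$ be a fresh observation and $p^\circ(z)=p(z;Z^\circ,Z_2,\dots,Z_n)$. For $j=0,1$, put
$$a_j=\mathbf 1\{p_j\le t\}-\mathbf 1\{p^\circ(Z_j)\le t\},$$
$$A_j=\mathbf 1\{|p^\circ(Z_j)-t|\le\varepsilon\},\qquad B_j=\mathbf 1\{|p_j-p^\circ(Z_j)|>\varepsilon\}.$$
Then $|a_j|\le A_j+B_j$ and $\mathbb EB_j\le\gamma$.

The difference $g_j-(1-\mathbb E_j)a_j$ does not depend on $Z_{1-j}$. Therefore
$$\mathbb Eg_0g_1=\mathbb E\big[(1-\mathbb E_0)a_0\cdot(1-\mathbb E_1)a_1\big].$$
Each factor has absolute value at most $\min\{2,(1+\mathbb E_j)(A_j+B_j)\}$. Also, $A_0$ and $A_1$ are i.i.d. given $Z^\circ,Z_2,\dots,Z_n$. Hence $|\mathbb Eg_0g_1|\le4\,\mathbb EA_0A_1+8\gamma$. By (2),
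$$\mathbb EA_0A_1\le\mathbb P(|p_0-t|\le2\varepsilon,\ |p_1-t|\le2\varepsilon)+2\gamma\le25\varepsilon^2+2\gamma.$$

Thus $\tau\,\mathbb E\Delta(t)^2\le(\tau/n)e(t)+100\theta^2$. Both claims follow from $\kappa=\theta\sqrt{n/\tau}$ and $\tau\le n$. ∎

## Appendix B. Proof of Proposition 4.2

### B.1. Symmetrisation

Indices run over $\{0,\dots,n\}$. Let $Z_j^+,Z_j^-$ be i.i.d. with law $P$, and let $\xi$ be an independent uniform point of $\{-1,1\}^N$. Expectations are over all these variables.

Write $\xi^B$ for $\xi$ with the coordinates in $B$ flipped, and $\xi^k=\xi^{\{k\}}$. Put
$$\partial_kf(\xi)=\tfrac12\xi_k\big(f(\xi)-f(\xi^k)\big).$$
These operators commute, and $\mathbb E[\xi_kf]=\mathbb E[\partial_kf]$. Let $\partial_B=\prod_{k\in B}\partial_k$, with $\partial_\emptyset$ the identity.

The two *positions* of an index $j$ are
$$x_j^\pm(\xi)=p\big(Z_j^\pm;(Z_l^{\xi_l})_{l\ne j}\big).$$
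They do not depend on $\xi_j$. By (2), the values $x_j^{\xi_j}(\xi)$ almost surely form a permutation of $(1/N,\dots,1)$. Define
$$v_{kj}(\xi)=\mathbf 1\Big\{\max_\pm|x_j^\pm(\xi)-x_j^\pm(\xi^k)|>\varepsilon\Big\},\qquad d_k=\sum_jv_{kj}.$$
Then $v_{jj}=0$ and $\mathbb Ev_{kj}\le2\gamma$.

Say that $j$ *lies in* an interval $J$ if one of its positions does, and let $\nu(J)$ count such indices. Let $cJ$ be the closed interval concentric with $J$ and $c$ times as long. Put
$$\mathcal E(J)=\frac1{N\varepsilon}\,\mathbb E\sum_k\mathbf 1\{k\text{ lies in }5J\}\,d_k.$$

### B.2. A counting lemma

**Lemma B.1.** *If $h=|J|\ge L\varepsilon$, then*
$$\mathbb E\big[\nu(3J)\mathbf 1\{\nu(3J)>25Nh\}\big]\le N2^{-L}+2\mathcal E(J).$$

*Proof.* For $0\le r\le L$, let $J^r\subset5J$ be the closed $r\varepsilon$-neighbourhood of $3J$. Put
$$\Omega_r=\{\nu(J^r)>25Nh-rN\varepsilon\},\qquad a_r=\mathbb E[\nu(J^r)\mathbf 1_{\Omega_r}].$$
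Then $\Omega_r\subset\Omega_{r+1}$ and $a_r\ge24Nh\,\mathbb P(\Omega_r)$.

Count the two positions of each index $k$ separately, and substitute $\xi^k$ for $\xi$ in the term involving $x_k^{-\xi_k}$. This gives
$$a_r\le\mathbb E\sum_k\mathbf 1\{x_k^{\xi_k}\in J^r\}\big(\mathbf 1_{\Omega_r}(\xi)+\mathbf 1_{\Omega_r}(\xi^k)\big).$$
At most $5Nh+1\le6Nh$ indices satisfy $x_k^{\xi_k}\in J^r$. If $\xi^k\in\Omega_r$ and $d_k(\xi)\le N\varepsilon$, then $\xi\in\Omega_{r+1}$. Hence, for $r<L$,
$$a_r\le12Nh\,\mathbb P(\Omega_{r+1})+\mathcal E(J)\le\tfrac12a_{r+1}+\mathcal E(J).$$
Iterate this inequality and use $a_L\le N$. ∎

### B.3. The stopped expansion

Let $J_2\subset J_1\subset[0,1]$ be intervals whose lengths satisfy $L\varepsilon\le h_2\le h_1\le\beta h_2$. Put
$$\phi_J(x)=\frac1{|J|}\int_J\mathbf 1\{x\le t\}\,dt,\qquad\phi=\phi_{J_2}-\phi_{J_1},$$
$$b_j=\phi(x_j^+)-\phi(x_j^-),\qquad T=\sum_j\xi_jb_j.$$
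The function $\phi$ vanishes outside $J_1$. Both $\phi_{J_1}$ and $\phi_{J_2}$ are nonincreasing with values in $[0,1]$, so $|b_j|\le1$.

**Lemma B.2.** *We have*
$$\mathbb E\big(|T|-C(LN\varepsilon+h_1/\varepsilon)\big)_+\le C\beta^2\big(\mathcal E(J_1)+N2^{-L}\big).$$

*Proof.* Set $\lambda=1/(400N\varepsilon)$ and $R=h_1/\varepsilon$. Until Step 5, $\psi$ is any $C^L$ function on $\mathbb R$ with
$$0<\psi\le1,\qquad|\psi^{(r)}|\le\lambda^r\psi\quad(1\le r\le L).\tag{9}$$

**Step 1: weights and cut-offs.** Define
$$\iota_j=\mathbf 1\{j\text{ lies in }3J_1\},\qquad\mu_j=\sum_{a=1,2}\frac\varepsilon{h_a}\mathbf 1\{j\text{ lies in }3J_a\}.$$
Then $\mu_j\le1$ and $\iota_j\le R\mu_j\le2\beta\iota_j$.

The function $\phi_{J_a}$ is $1/h_a$-Lipschitz and constant on each side of $J_a$. Hence $|\partial_kb_j|\le\mu_j+v_{kj}$. Since $L\varepsilon\le h_a$, it also follows that
$$|b_j(\zeta')|\le R\mu_j(\zeta),\qquad|\partial_kb_j(\zeta')|\le\mu_j(\zeta)\tag{10}$$
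under the following conditions on the cube points $\zeta,\zeta'$. The first bound holds if each position of $j$ at $\zeta'$ is within $L\varepsilon$ of its value at $\zeta$. The second holds if this is also true at $(\zeta')^k$, and $v_{kj}(\zeta')=0$.

Call a cube point *sparse* if $\nu(3J_a)\le25Nh_a$ there, for $a=1,2$. At a sparse point,
$$\sum_j\mu_j\le50N\varepsilon=\frac1{8\lambda}.\tag{11}$$
Put $\mathcal N=\mathbb E[\nu(3J_1)\mathbf 1\{\xi\text{ is not sparse}\}]$. If sparsity fails only for $a=2$, then $\nu(3J_1)\le\beta\nu(3J_2)$. So Lemma B.1, applied to both intervals, gives
$$\mathcal N\le C\beta\big(\mathcal E(J_1)+N2^{-L}\big).\tag{12}$$

For a set $V$ of indices, let $F_V=\{\xi^B:B\subset V\}$. Put $\chi_V=1$ if $|V|\le L$ and every $\zeta\in F_V$ satisfies:

- $\zeta$ is sparse;
- $d_k(\zeta)\le N\varepsilon$ for all $k\in V$;
- $v_{kj}(\zeta)=0$ for all $k,j\in V$.

Otherwise put $\chi_V=0$. The function $\chi_V$ does not depend on $(\xi_k)_{k\in V}$, and it can only decrease when $V$ grows.

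**Step 2: an exact identity.** Let $\sigma:A\to V$ be a map defined on a subset $A$ of $V$. Let $\xi^{[j]}$ be $\xi$ with the coordinates $\{k\in A:\sigma(k)<j\}$ flipped. Put
$$\Pi_{V,\sigma}=\prod_{j\in V}(\partial_{\sigma^{-1}(j)}b_j)(\xi^{[j]}),\qquad u_{V,\sigma}=\sum_{j\notin V}\xi_jb_j(\xi^{[j]}).$$
For $1\le|V|\le L+1$, put $W_{V,\sigma}=\Pi_{V,\sigma}\,\psi^{(|V|-1)}(u_{V,\sigma})$.

Suppose that $|V|\le L$ and $k\in V\setminus A$. Let $\sigma_l$ extend $\sigma$ by $k\mapsto l$. We claim that
$$\partial_kW_{V,\sigma}=\sum_{l\in V}W_{V,\sigma_l}+\sum_{l\notin V}\xi_l\,\widetilde W_{V\cup\{l\},\sigma_l},\tag{13}$$
where $\widetilde W$ is defined like $W$, with the argument $u$ shifted by a number in $[-1,1]$.

To see this, note that each index $j$ contributes one item to $W_{V,\sigma}$, either a factor of $\Pi$ or a summand of $u$. Telescope $W_{V,\sigma}(\xi)-W_{V,\sigma}(\xi^k)$ by flipping coordinate $k$ in one item at a time, from $j=n$ down to $j=0$. When item $l$ is changed, the items $j>l$ have been flipped and the items $j<l$ have not. These are exactly the evaluation points prescribed by $\sigma_l$.

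If $l\in V$, the change multiplied by $\xi_k/2$ equals $W_{V,\sigma_l}$. If $l\notin V$, the mean value theorem produces the factor $\xi_l\partial_kb_l(\xi^{[l]})$ and one more derivative of $\psi$, evaluated within distance $1$ of $u_{V\cup\{l\},\sigma_l}$. This proves (13).

A *diagram* is a pair $\omega=(V,\sigma)$, where $\sigma$ is a bijection from $A=V\setminus\{k\}$ onto $V\setminus\{i\}$ for some $i,k\in V$. Its graph is a path from $i$ to $k$ together with disjoint cycles, loops included. Give it the sign $s_\omega=(-1)^{\#\text{cycles}}$, and call it *trivial* if $i=k$. A set of size $r$ carries $r\cdot r!$ diagrams. In sums over $\omega$, the symbols $V,A,i,k$ refer to $\omega$, and $|V|\le L+1$.

Since $\chi_V$ does not depend on $\xi_k$, we have $\mathbb E[\chi_V\xi_kW_\omega]=\mathbb E[\chi_V\partial_kW_\omega]$. Insert (13), multiply by $s_\omega$ and sum over $\omega$. There are three kinds of terms.

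- *Terms with $l\in V\setminus\{i\}$.* In the graph of $\sigma_l$, a tail starting at $i$ enters a cycle at $l$. This map arises from exactly two diagrams, obtained by deleting either of the two arrows into $l$. Their numbers of cycles differ by one, so these terms cancel.
- *Terms with $l=i$.* Here $\sigma_i$ is a permutation of $V$. Their total is $Q=\sum_\omega s_\omega\mathbb E[\chi_VW_{V,\sigma_i}]$.
- *Terms with $l\notin V$.* The path is extended by one arrow. Every nontrivial diagram arises exactly once in this way, with the same sign.

Therefore
$$\sum_\omega s_\omega\mathbb E[\chi_V\xi_kW_\omega]=Q+\sum_{\omega\text{ nontrivial}}s_\omega\mathbb E[\chi_A\xi_k\widetilde W_\omega].\tag{14}$$

For a trivial diagram, $\sigma$ is a permutation of $A$. In that case define $\widetilde W_\omega$ by replacing $u_\omega$ with $u_{A,\sigma}=u_\omega+\xi_kb_k(\xi^{[k]})$, which is again a shift of at most $1$. Summing over $k\notin A$ gives
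$$\begin{aligned}M&:=\sum_{\omega\text{ trivial}}s_\omega\mathbb E[\chi_A\xi_k\widetilde W_\omega]\\&=\sum_{|A|\le L}\ \sum_{\sigma\in\mathrm{Sym}(A)}(-1)^{\#\text{cycles}}\,\mathbb E\big[\chi_A\Pi_{A,\sigma}\,u_{A,\sigma}\,\psi^{(|A|)}(u_{A,\sigma})\big].\end{aligned}\tag{15}$$
The term $A=\emptyset$ equals $\mathbb E[\chi_\emptyset T\psi(T)]$. Adding $M$ to both sides of (14) and rearranging, we obtain
$$M=Q+\sum_\omega s_\omega\mathbb E\big[\xi_k\chi_V(\widetilde W_\omega-W_\omega)\big]+\sum_\omega s_\omega\mathbb E\big[\xi_k(\chi_A-\chi_V)\widetilde W_\omega\big].\tag{16}$$

**Step 3: the regular terms.** Suppose that $\chi_V=1$ and $r=|V|\ge1$. The points $\xi^{[j]}$ lie on a single path in $F_V$, which starts at $\xi$ and has at most $r$ edges. On an edge in direction $k\in V$, we have $\sum_j|\partial_kb_j|\le51N\varepsilon$. Hence $|u_{V,\sigma}-T|\le103rN\varepsilon$. Since $\log\psi$ is $\lambda$-Lipschitz,
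$$\psi(u_{V,\sigma}+y)\le2^r\psi(T)\qquad(|y|\le1).$$

By (10), $|\Pi_{V,\sigma}|\le\prod_{j\in V}\mu_j(\xi)$ for a permutation. For a diagram, the same bound holds with an extra factor $R$. By (11),
$$\sum_{|V|=r}r!\prod_{j\in V}\mu_j(\xi)\le(8\lambda)^{-r}.$$

Write $\Psi=\mathbb E[\chi_\emptyset\psi(T)]$. Using $\sum_{r\ge1}4^{-r}=1/3$ and $\sum_{r\ge1}r4^{-r}<1$, we obtain three bounds in absolute value:

- the terms $A\ne\emptyset$ of (15) total at most $\frac13\mathbb E[\chi_\emptyset|T|\psi(T)]+\Psi/\lambda$;
- $Q$ is at most $\Psi/\lambda$;
- the middle sum in (16) is at most $R\Psi$, because $|\widetilde W_\omega-W_\omega|\le|\Pi_\omega|\lambda^r2^r\psi(T)$.

Put $a=R+2/\lambda$. Bounding the last sum in (16) with $\psi\le1$, we conclude that
$$\mathbb E\big[\chi_\emptyset\big(T-\tfrac13|T|-a\big)\psi(T)\big]\le\mathcal B:=\sum_\omega\lambda^{|V|-1}\,\mathbb E\big[(\chi_A-\chi_V)|\Pi_\omega|\big].\tag{17}$$

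**Step 4: the boundary terms.** Fix a diagram, with $V=A\cup\{k\}$ and $r=|V|$. Suppose that $\chi_A=1$ and $\chi_V=0$. We claim that there is a sparse $\zeta\in F_V$ for which one of the following holds.

(a) $v_{lj}(\zeta)=1$ for some $l,j\in V$, and $|\Pi_\omega|\le R\prod_{j'\in V\setminus\{j\}}\mu_{j'}(\zeta)$.

(b) $|\Pi_\omega|\le R\prod_{j\in V}\mu_j(\zeta)$, and in addition either $d_l(\zeta)>N\varepsilon$ for some $l\in V$, or $\zeta^k$ is not sparse, or $r=L+1$.

All evaluation points in $\Pi_\omega$ belong to $F_A$, and all derivative directions belong to $A$. So (10) applies to the factors indexed by $A$, for every $\zeta\in F_A$.

If $v_{lk}(\zeta)=1$ for some $l\in A$ and $\zeta\in F_A$, bound the factor indexed by $k$ by $1$. This gives (a).

Otherwise (10) applies to that factor too, and the product bound in (b) holds at every $\zeta\in F_A$. Since $\mu_j\le1$, this proves the claim if $r=L+1$, if $v_{kj}(\zeta)=1$ for some $j\in A$ and $\zeta\in F_A$, or if $\zeta^k$ is not sparse for some $\zeta\in F_A$.

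In the remaining case, all of $F_V$ is sparse, and flipping $k$ moves the positions of indices in $V$ by at most $\varepsilon$. The product bound therefore extends to every $\zeta\in F_V$. Then $\chi_V=0$ forces (a) or the first alternative of (b). The claim is proved.

We now sum these bounds. The point $\zeta$ is one of the $2^r$ points $\xi^B$, $B\subset V$, and substituting $\xi^B$ for $\xi$ preserves expectations. Summing over diagrams of size $r$ amounts to $r$ times a sum over ordered $r$-tuples. The distinguished indices ($l$ and $j$, or $l$, or $k$) can be placed in the tuple in at most $r^2$ ways. Sum over all other indices using (11), and use $R\mu_l\le2\beta\iota_l$.

Up to the factor $Cr^34^{-r}$, case (a) and the first two alternatives of (b) contribute, respectively,
$$\beta\lambda\,\mathbb E\sum_{l,j}\iota_lv_{lj},\qquad\beta\,\mathbb E\sum_l\iota_l\mathbf 1\{d_l>N\varepsilon\},\qquad\beta\,\mathbb E\sum_k\iota_k\mathbf 1\{\xi^k\text{ is not sparse}\}.$$
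The first two quantities are at most $\beta\mathcal E(J_1)$. The third equals $\beta\mathcal N$, because $\iota_k$ does not depend on $\xi_k$. The alternative $r=L+1$ contributes at most $Cr^34^{-r}R/\lambda\le CN2^{-L}$. Summing over $r$ and using (12) gives
$$\mathcal B\le C\beta^2\big(\mathcal E(J_1)+N2^{-L}\big).\tag{18}$$

**Step 5: choice of $\psi$.** Let $\psi_0(x)=\min(1,e^x)$ and $\psi_s(x)=\int_x^{x+1}\psi_{s-1}(y)\,dy$. These functions are nondecreasing and equal to $1$ on $[0,\infty)$. They satisfy
$$\psi_{s-1}\le\psi_s,\qquad\psi_s(x+1)\le e\,\psi_s(x),\qquad\psi_s(x)\le e^{x+s}.$$
For $r\le L$, the derivative $\psi_L^{(r)}$ is the $r$-th forward difference of $\psi_{L-r}$. Hence $|\psi_L^{(r)}|\le(1+e)^r\psi_L\le4^r\psi_L$.

Take $x_1=3a+8L/\lambda$ and $\psi(x)=\psi_L(\lambda(x-x_1)/4)$. Then (9) holds, $\psi=1$ on $[x_1,\infty)$, and $\psi\le e^{-L}$ on $(-\infty,3a]$.

If $T>3a$, then $T-|T|/3-a\ge T/3$. If $T\le3a$, the integrand in (17) is at least $-CNe^{-L}$, since $|T|\le N$ and $a\le CN$. On the event $\chi_\emptyset=0$, use $|T|\le\nu(3J_1)$. Altogether,
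$$\mathbb E(T-x_1)_+\le3\mathcal B+\mathcal N+CN2^{-L}.$$
The same argument applies with $-\phi$ in place of $\phi$. Since $x_1\le C(LN\varepsilon+h_1/\varepsilon)$, the lemma follows from (12) and (18). ∎

### B.4. End of the proof

Identify $(Z_j^{\xi_j})_j$ with $(Z_0,\dots,Z_n)$. The variables $Z_j^{-\xi_j}$ form an independent sample. For $J_1=J$ and $J_2=J'$, property (2) therefore gives
$$\mathbb E[T\mid Z_0,\dots,Z_n]=\sum_j\phi(p_j)-N\int\phi\,d\bar H=-N(\Gamma_{J'}-\Gamma_J).$$
By Jensen's inequality, the expectation in Proposition 4.2 is at most $N^{-1}\mathbb E\max_{J'\subset J}|T|$.

Bound this maximum by the threshold of Lemma B.2 plus the sum of the excesses over it. There are $1/h'$ pairs $(J,J')$, and each $J$ occurs at most $\beta$ times. Each index lies in $5J$ for at most $12$ cells $J\in\mathcal P$, so $\sum_{J\in\mathcal P}\mathcal E(J)\le24N\gamma/\varepsilon$. This gives the stated bound. ∎

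## Appendix C. Proof of Corollary 3.4

Rescale the score so that $\Lambda=1$. Put $b=\max(\varepsilon_S,\tau^{-1/2}\log^{-3}\tau)$ and $L=\lceil2\log_2\tau\rceil$. For large $\tau$, we have $1/N\le b\le1$.

Let $S_j=S(Z_j;Z_{-j})$, and use primes for values after resampling $Z_1$. Let $\Omega$ be the event that $|S_0-S_0'|\le b$ and that at most $Nb$ indices $j\ge2$ have $|S_j-S_j'|>b$. By Markov's inequality, $\mathbb P(\Omega^c)\le2\gamma_S/b$.

For $1\le r\le L+1$, put
$$W_r=\#\{1\le j\le n:|S_j-S_0|\le2rb\},\qquad M_r=(14L-2r)Nb,\qquad\pi_r=\mathbb P(W_r>M_r).$$
On $\Omega$,
$$W'_{r+1}\ge W_r-2Nb,\qquad N|p_0-p_0'|\le W_1+2Nb.$$
By symmetry, for $r\le L$,
$$\begin{aligned}M_r\pi_r&\le n\,\mathbb P\big(|S_1-S_0|\le2rb,\ W_r>M_r\big)\\&\le n\,\mathbb P\big(|S_1-S_0'|\le(2r+1)b,\ W'_{r+1}>M_{r+1}\big)+2n\gamma_S/b\\&\le6Lnb\,\pi_{r+1}+2n\gamma_S/b.\end{aligned}$$
The last step conditions on everything except $Z_1$. The primed quantities are then fixed, and $S_1$ has density at most $1$.

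Since $M_r\ge12LNb$, we get $\pi_r\le\pi_{r+1}/2+\gamma_S/(6b^2)$. Hence $\pi_1\le2^{-L}+\gamma_S/(3b^2)$, and the predictor is $(14Lb,\ 2^{-L}+3\gamma_S/b^2)$-stable. These parameters satisfy condition (A) of Theorem 3.1. ∎
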